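# A Short Proof that Sketch based Memory Learns Key-Value Lookups under Uniform Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

A hashed external memory lets a small neural network store a large lookup table. Panigrahy, Wang and Zaheer (2021) showed that their SketchMem layer, followed by a well conditioned linear layer, learns $N$ key-value pairs by gradient descent. We give a short and elementary proof of this theorem. We work in their model of independent uniform hash buckets, with i.i.d. subgaussian sketching matrices, $\Theta(\log N)$ hash functions, and a total retrieved dimension that is at least a large constant times the layer width. With high probability, $O(N\log N)$ buckets suffice. With explicit step sizes, the loss drops by a factor $\epsilon$ in $O(\kappa\log N\log(1/\epsilon))$ steps, provided the condition number of the linear layer, fixed or trained, stays at most $\kappa$. The proof counts the collisions of each key once and then compares two sums of squares term by term.

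## 1 Introduction

A network with a bounded number of weights can retain only a bounded number of unrelated facts. SketchMem (Panigrahy et al., 2021; PWZ below) addresses this by hashing the input of a layer into several tables of trainable vectors and sketching the retrieved vectors into one. The basic test of such a memory is the following task.

**Problem 1.1** (Key-value lookups). *Given keys $x_1,\dots,x_N$ and values $y_1,\dots,y_N\in\mathbb R^l$, train a network to output $y_i$ on input $x_i$.*

The main theorem of PWZ (their Claim 3.3) says that gradient descent solves this problem under uniform hashing, as long as the output layer stays well conditioned. It uses $k=O(\log N)$ hash functions, $O(Nk\log N)$ buckets and $O(\kappa\log N\log(1/\epsilon))$ steps. The difficulty is that keys share buckets and all keys share the sketching matrices. The map from memory contents to layer outputs is therefore a large sparse block matrix with dependent entries, and one must bound its condition number (their Claim 3.2).

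Our approach is to **discard the shared buckets**. The quadratic form of this matrix is a sum of squares, one for each bucket. Keeping only the buckets that hold a single key gives a lower bound, and Cauchy–Schwarz gives an upper bound. Neither bound contains any interaction between keys. One binomial tail bound controls both, because a key with fewer than $k/2$ collisions is alone in most of its buckets and shares none of them with many other keys.

Under the assumptions of Sec. 2, this gives condition number at most $6k$ with only $8N$ buckets per table (Claim 3.2). The learning theorem then follows from one identity for the residual (Claim 3.3). PWZ leave the step sizes unspecified, so we make them explicit. As a supplement, App. A treats a single constant learning rate for both layers, when the output layer is initialized at a large enough scale. We discuss earlier work in Sec. 4.

## 2 Architecture

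The memory has $k$ tables of $m$ buckets each, so $M=mk$ buckets in all. Bucket $b$ of table $j$ holds a trainable vector $z_{j,b}\in\mathbb R^s$, and $Z$ denotes the collection of these vectors. Table $j$ has a hash function $h_j$ and a fixed sketching matrix $R_j\in\mathbb R^{d\times s}$. Let $B$ be the linear map that sends $Z$ to the $d\times N$ matrix with columns

$$(BZ)_i=\sum_{j=1}^k R_j\,z_{j,h_j(x_i)} .$$

This is the matrix $R_B$ of PWZ. The layer outputs form the matrix $E=X+BZ$. Here $X=0$ in the setting analyzed by PWZ. Any other fixed $X$ is allowed, which covers the skip connection that adds the input to the sketch.

A linear layer $A\in\mathbb R^{l\times d}$ produces the predictions. With $Y$ the matrix of values, the residual and the loss are

$$F=AE-Y,\qquad L(Z,A)=\tfrac12|F|^2 .$$

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $B^*$ for the adjoint of $B$. The gradients are

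$$\nabla_ZL=B^*(A^\top F),\qquad \nabla_AL=FE^\top .$$

As in PWZ, condition numbers refer to Gram matrices. That of $A^\top$ is $\lambda_{\max}(AA^\top)/\lambda_{\min}(AA^\top)$, and that of $B^*$ is the same ratio for $BB^*$.

**Assumptions.** Throughout, $N\ge2$ and the following hold.

* The $Nk$ indices $h_j(x_i)$ are independent and uniform on $[m]$. This is the hashing model assumed by PWZ.
* The entries of $R_1,\dots,R_k$ are independent of the hashes and i.i.d. from a fixed subgaussian distribution with mean $0$ and variance $1$. Gaussians and random signs are examples.

The constants $c$ and $C$ depend only on this distribution.

## 3 Formal Guarantees for Key-Value Lookup

We need the textbook fact that a wide dense random matrix is well conditioned. PWZ already use a fact of this kind for a single key without collisions. We recall its proof (Vershynin, 2018, Theorem 4.6.1).

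**Claim 3.1.** *There is $c\in(0,1]$ such that the following holds. If $Q$ is a $d\times n$ matrix with i.i.d. entries as above, then, except with probability $2\cdot9^de^{-cn}$,*

$$\tfrac12 n|v|^2\le|Q^\top v|^2\le\tfrac32 n|v|^2\qquad\text{for all }v\in\mathbb R^d .$$

*Proof.* Put $S=QQ^\top/n-I$ and fix a unit vector $v$. The $n$ coordinates of $Q^\top v$ are independent, have variance $1$, and are subgaussian uniformly in $v$. Bernstein's inequality for their squares gives $\Pr(|v^\top Sv|>1/4)\le2e^{-cn}$. Take a union bound over a $1/4$-net of the unit sphere, of size at most $9^d$. Moving a unit vector to its nearest net point changes $v^\top Sv$ by at most $\|S\|/2$. Hence $\|S\|\le1/4+\|S\|/2$, that is, $\|S\|\le1/2$. □

Next we bound the condition number of the memory. Set

$$C=12/c,\qquad \alpha=sk/4,\qquad \beta=3sk^2/2 .$$

**Claim 3.2.** *Let $0<\delta<1$, $m\ge8N$, $k\ge C\ln(N/\delta)$ and $sk\ge Cd$. With probability at least $1-\delta$,*

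$$\alpha|U|^2\le|B^*U|^2\le\beta|U|^2\qquad\text{for all }U\in\mathbb R^{d\times N}.\tag{1}$$

*In particular, $B^*$ has condition number at most $6k$. For any differentiable loss that depends on $Z$ through $E$, the gradient in $Z$ vanishes if and only if the gradient in $E$ does.*

*Proof.* Let $n_i$ count the collisions of key $i$, that is, the pairs $(i',j)$ with $i'\ne i$ and $h_j(x_{i'})=h_j(x_i)$. It is binomial with parameters $(N-1)k$ and $1/m$. By Markov's inequality applied to $e^{n_i}$,

$$\Pr(n_i\ge k/2)\le e^{-k/2}\,e^{(e-1)Nk/m}\le e^{-k/4}.$$

Fix hashes for which $n_i<k/2$ for all $i$. Then every bucket holds at most $k$ keys, and the set $P_i$ of tables in which key $i$ is alone in its bucket has more than $k/2$ elements.

Let $u_1,\dots,u_N$ be the columns of $U$. The component of $B^*U$ at bucket $(j,b)$ is the sum of $R_j^\top u_i$ over the keys $i$ in that bucket. Therefore

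$$\sum_{i}\sum_{j\in P_i}|R_j^\top u_i|^2\;\le\;\underbrace{\sum_{j,b}\Big|\sum_{i:\,h_j(x_i)=b}R_j^\top u_i\Big|^2}_{|B^*U|^2}\;\le\;k\sum_i\sum_{j=1}^k|R_j^\top u_i|^2 .\tag{2}$$

The left inequality keeps only the buckets that hold one key. The right one is Cauchy–Schwarz within each bucket.

Apply Claim 3.1 to the $N+1$ matrices $[R_j]_{j\in P}$, for $P=P_1,\dots,P_N$ and $P=[k]$. Their entries are still i.i.d. after the hashes are fixed, and each has between $sk/2$ and $sk$ columns. So the left side of (2) is at least $\frac{sk}4|U|^2$, and the right side is at most $k\cdot\frac{3sk}2|U|^2$. This is (1).

The total failure probability is at most

$$Ne^{-k/4}+2(N+1)\,9^de^{-csk/2}\le4Ne^{-ck/4}\le4N(\delta/N)^3\le\delta,$$

where we used $9^d\le e^{csk/4}$. Finally, the gradient in $Z$ is $B^*$ applied to the gradient in $E$, and $B^*$ is injective by (1). □

We can now prove the main theorem. A subscript $t$ denotes the value after $t$ steps.

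**Claim 3.3** (Main theorem). *Under the hypotheses of Claim 3.2, with probability at least $1-\delta$ the following holds for all values and all initializations. Suppose that throughout training*

$$(a_t^2/\kappa)\,I\preceq A_tA_t^\top\preceq a_t^2\,I\qquad\text{for some }a_t>0 .$$

*(If $A_t^\top$ has condition number at most $\kappa$, take $a_t=\|A_t\|$.) Put $\gamma=1/(6k\kappa)$, and update the memory by*

$$Z_{t+1}=Z_t-\eta_t\nabla_ZL(Z_t,A_t),\qquad\eta_t=1/(\beta a_t^2).$$

*Update the output layer in either of two ways:*

* *(a) Simultaneously, by $A_{t+1}=A_t-\theta_t\nabla_AL(Z_t,A_t)$, where $\theta_t\ge0$ and $\theta_t\|E_t\|\|E_{t+1}\|\le\gamma/2$. The choice $\theta_t=0$ keeps $A$ fixed.*
* *(b) After the memory, by any update that does not increase the loss.*

*Then $L_t\le e^{-\gamma t}L_0$. In particular, $L_t\le\epsilon L_0$ after $\lceil6k\kappa\ln(1/\epsilon)\rceil$ steps.*

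*Proof.* Assume (1). Define the self-adjoint operator $T$ on $l\times N$ matrices by $TG=\eta_tA_tBB^*(A_t^\top G)$. Since $\langle G,TG\rangle=\eta_t|B^*(A_t^\top G)|^2$, its eigenvalues lie between $\eta_t\alpha a_t^2/\kappa=\gamma$ and $\eta_t\beta a_t^2=1$. Thus $\|I-T\|\le1-\gamma$. The memory step gives $A_tE_{t+1}-Y=(I-T)F_t$, so

$$F_{t+1}=(I-T)F_t+(A_{t+1}-A_t)E_{t+1}.$$

In case (a), the last term is $-\theta_tF_tE_t^\top E_{t+1}$, whose norm is at most $\frac\gamma2|F_t|$. In case (b), $|F_{t+1}|\le|(I-T)F_t|$ by assumption. In both cases

$$|F_{t+1}|\le(1-\gamma/2)\,|F_t| .\tag{3}$$

Squaring and iterating proves the claim. □

**Parameters.** Take $\delta=1/N$, $k=\lceil2C\ln N\rceil$ and $s\ge Cd/k$. Let $m$ be the least power of two with $m\ge8N$. Then $M=O(Nk)=O(N\log N)$, and the number of steps is $O(\kappa\log N\log(1/\epsilon))$. Every larger $m$ works too, including the $M=\Theta(Nk\log N)$ allowed by PWZ.

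For their binary values, with $X=0$ and $Z_0=0$, we have $|F_0|^2\le Nl$. The mean squared error per output coordinate is then at most $\epsilon$ after the stated number of steps. Once $\epsilon<1/(4Nl)$, rounding recovers every value exactly.

**Step sizes.** In case (a), $E_{t+1}$ does not depend on $\theta_t$, so a positive admissible $\theta_t$ always exists and can be computed. Case (b) includes a gradient step on $A$ of any size $\theta\le2/\|E_{t+1}\|^2$, since that step multiplies the residual by $I-\theta E_{t+1}^\top E_{t+1}$, which has norm at most $1$.

## 4 Discussion and Related Works

The architecture, the theorem and the plan of deriving it from a condition number bound are due to Panigrahy et al. (2021), who build on the recursive sketches of Ghazi et al. (2019). They first treat a key without collisions, using the singular value bounds of Rudelson and Vershynin (2009). They then handle collisions through their Claim 3.2, which their main text sketches for $s=d=1$ using a sparse random bipartite graph and a balls-and-bins estimate. The idea of bounding the top of the spectrum by the largest bucket load appears in that sketch.

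Their general case is deferred to a supplementary appendix that we were unable to consult, so our comparison is with the main text. We know of no other proof of the theorem.

The simplification here is inequality (2). It holds for all $s$ and $d$ at once, and it reduces the problem with collisions to the dense matrix estimate that the collision-free case already requires. No estimate for the spectrum of a sparse random graph or for a sum of random matrices is needed. A single collision count supplies both the private buckets and the load bound. Following the residual also avoids any appeal to strong convexity, and it treats fixed and trained output layers together. We do not revisit the separate results of PWZ on memoryless networks, fuzzy keys and kernels.

The ingredients have precedents. Locations used by only one key underlie the Bloomier filter (Chazelle et al., 2004), and they are the unique neighbors of expander codes (Sipser and Spielman, 1996). Counting collisions across independent hash tables is part of the analysis of sparse Johnson–Lindenstrauss transforms (Kane and Nelson, 2014). Kapralov et al. (2020) express LSH Gram matrices through bucket sums and obtain regularized spectral approximations from a matrix Chernoff bound. The contraction of the residual is the standard analysis of least squares. The induction in App. A follows the argument of Du et al. (2019) that weights stay near their initialization, and the use of a large initial scale follows Chizat et al. (2019).

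## A Training with a Single Learning Rate

This appendix is not needed for the main theorem. It shows that a large enough initial output layer permits one constant learning rate for both layers. The conditioning of $A$ then has to be assumed only at the start.

**Claim A.1.** *Assume (1), and let $A_0^\top$ have condition number at most $\kappa$. Put*

$$a=2\|A_0\|,\qquad\gamma'=\frac1{96k\kappa},\qquad\eta=\frac1{\beta a^2},\qquad\rho=\|E_0\|+\frac{2|F_0|}{\gamma'a}.$$

*If $\eta\rho^2\le\gamma'/2$, then gradient descent on $(Z,A)$ with step size $\eta$ satisfies $L_t\le e^{-\gamma't}L_0$.*

The hypothesis $\eta\rho^2\le\gamma'/2$ holds once $A_0$ is multiplied by a large enough scalar. Indeed, $|F_0|\le a|E_0|+|Y|$, so $\rho$ stays bounded while $\eta\to0$. When $E_0=0$, this scaling does not change $L_0$.

*Proof.* We show by induction that

$$|F_t|\le(1-\gamma'/2)^t|F_0|\qquad\text{and}\qquad\|A_t-A_0\|\le\frac a{4\sqrt\kappa}.$$

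Both are trivial for $t=0$. Suppose they hold for all $\tau\le t$. The singular values of $A_0^\top$ lie in $[a/(2\sqrt\kappa),\,a/2]$, so those of each $A_\tau^\top$ lie in $[a/(4\sqrt\kappa),\,a]$. Also

$$\sum_{\tau\le t}|F_\tau|\le\frac{2|F_0|}{\gamma'}\le a\rho .$$

By (1), $\|E_{\tau+1}-E_\tau\|\le\eta\beta a|F_\tau|=|F_\tau|/a$. Hence $\|E_\tau\|\le\rho$ for all $\tau\le t+1$.

Step $t$ therefore falls under case (a) of Claim 3.3, with $a_t=a$, $\theta_t=\eta$, and $16\kappa$ in place of $\kappa$. Inequality (3) gives the bound on $|F_{t+1}|$. Finally,

$$\|A_{t+1}-A_0\|\le\eta\rho\sum_{\tau\le t}|F_\tau|\le\eta\rho^2a\le\frac{\gamma'a}2\le\frac a{4\sqrt\kappa}.\qquad\square$$
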